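# A Staircase of Variance-Limited Plateaus for Smooth Lazy Deep Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Atanasov et al. (2023) observed that a lazy network of width $N$ follows its infinite-width learning curve until the sample size reaches $P\sim\sqrt N$, and then plateaus. We determine the learning curve before and after this transition for deep networks with smooth activations in high dimension. We study minimum-norm least squares with the initial empirical neural tangent kernel of a network of any fixed depth $L\ge3$, with first-layer biases and an activation such as tanh, softplus or SiLU. The target is a noiseless spherical harmonic of degree $k\ge2$ in $D$ dimensions. When $N\ge D$ and $P$ are at most polynomial in $D$, and $P$ is polynomially separated from $N^2$, the expected test error, clipped at one, equals

$$\min\Big\{1,\ \frac{D^{2k}}{P^2}+\sum_{j=0}^{\lfloor k/2\rfloor-1}\frac{D^{k-j}}{N}\min\Big\{1,\frac{ND^j}{P}\Big\}^2+\frac{D^{\lceil k/2\rceil}}{N}\Big\}$$

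up to factors $D^{o(1)}$. For $N$ polynomially larger than $D^k$, finite-width effects thus begin at $P=\sqrt{ND^k}$, and the plateau that follows is the first of $\lfloor k/2\rfloor+1$. The proof rests on a lower bound for the Fisher information by a Kronecker sum of forward and backward covariances.

## 1 Introduction

In the lazy regime, training a network amounts to regression with its neural tangent kernel at initialization, eNTK$_0$ (Jacot et al., 2018; Chizat et al., 2019). At finite width this kernel is random. Its entries fluctuate only slightly, but the fluctuations dominate the test error once the training set is large.

Atanasov et al. (2023) studied this effect experimentally for polynomial regression on the sphere. They found an onset at $P^*\sim\sqrt N$, which they explained by comparing an infinite-width error $P^{-2}$ with a plateau of height $1/N$. Their toy model reproduces this behavior with a postulated feature noise, and they leave open how the architecture determines that noise. The question matters most for deep networks, which have about $N^2$ parameters. Between $P=N$ and $P=N^2$ such a network can still interpolate, although it has fewer neurons than samples.

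We answer the question for eNTK$_0$ regression with smooth networks of any fixed depth $L\ge3$. The input dimension $D$ tends to infinity, $N$ and $P$ are polynomial in $D$, and the target is a noiseless harmonic of degree $k\ge2$. All rates hold up to factors $D^{o(1)}$ and exclude a window around $P=N^2$. When $N$ is polynomially larger than $D^k$, we prove the following.

- The error is $D^{2k}/P^2$ from $P=D^k$ up to $P^*=\sqrt{ND^k}$. It then stays at $D^k/N$ until $P=N$.
- Beyond $P=N$ the error falls $\lfloor k/2\rfloor$ more times, each time by a factor $D$. The descents begin at $P=N,ND,ND^2,\dots$, and the last plateau has height $D^{\lceil k/2\rceil}/N$. No exponent depends on the depth.
- Inside each plateau, the variance over initializations has the same order as the error.
- With infinite data and a fixed polynomial parameter budget, an ensemble of narrower networks has a better error exponent than a single network.

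The proofs treat the network's actual tangent features and assume no Gaussian equivalence. They do not cover the ReLU, fixed $D$, or the rich regime, so they do not apply literally to the experiments of Atanasov et al. (2023).

### 1.1 Related Works

Corrections of order $1/N$ at a fixed training set were studied by Geiger et al. (2020), Dyer & Gur-Ari (2020) and Bahri et al. (2021). The infinite-width rate $P^{-2}$ appears in Bordelon et al. (2020). Joint laws in $P$ and $N$ are known for random feature models (Atanasov et al., 2024; Defilippis et al., 2024), including a regime dominated by feature variance. In those models the width equals the number of parameters. Adlam & Pennington (2020) found several scales in the learning curve of a two-layer tangent kernel when $P$ is proportional to $D$.

The closest rigorous results concern two-layer models in the polynomial regime (Ghorbani et al., 2021; Mei et al., 2022; Montanari & Zhong, 2022). Their staircases describe which degrees are learned, up to a vanishing additive error. Our staircase occurs for a single degree that has already been learned, so it lies inside that vanishing error.

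We borrow several ideas. Near-orthogonality of high-degree components of different neurons is central in Ghorbani et al. (2021). Building a polynomial from two factors of half its degree is used by Chen et al. (2020). Our bound on the smallest kernel eigenvalue follows the matrix concentration approach of Montanari & Zhong (2022); Bombari et al. (2022) prove a related bound for deep networks. Exchangeability is used to analyze ridge regression by Mourtada & Rosasco (2022). The covariances in our Fisher bound are the Kronecker factors of Martens & Grosse (2015).

## 2 Problem Setup and Notation

Inputs $x$ are uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm of scalar or vector functions of $x$, and $|\cdot|$ for Euclidean and Frobenius norms. The target $y$ is any unit element of $\mathcal H_k$, the space of spherical harmonics of degree $k\ge 2$. Normalized Gegenbauer polynomials are examples.

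The network is

$$\phi^0=(x/\sqrt D,\,1),\qquad h^\ell=W^\ell\phi^{\ell-1},\qquad \phi^\ell=N^{-1/2}\varphi(h^\ell),\qquad f=h^L .$$

It has $L-1\ge2$ hidden layers of width $N$ and readout $W^L=a^\top$. All weights are independent $\mathcal N(0,1)$. The constant input coordinate provides the first-layer biases.

Let $g^\ell=\partial f/\partial h^\ell$. A weight perturbation $V=(V^1,\dots,V^L)$ gives the tangent function

$$\mathcal JV=F_V=\sum_{\ell=1}^L g^{\ell\top}V^\ell\phi^{\ell-1}.$$

The eNTK$_0$ is the operator $K=\mathcal J\mathcal J^*$. Its kernel is $\sum_\ell G^\ell\Phi^{\ell-1}$, where $G^\ell(x,x')=g^\ell(x)\cdot g^\ell(x')$ and $\Phi^\ell(x,x')=\phi^\ell(x)\cdot\phi^\ell(x')$.

Given $P$ independent inputs $x^\mu$, let $V^*$ be the least-norm minimizer of $\sum_\mu(F_V(x^\mu)-y(x^\mu))^2$, and let $f^*=F_{V^*}$. This is the predictor reached by gradient flow on the centered, linearized network. We study

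$$\bar E_g(P,N)=\mathbb E\min\{1,\|f^*-y\|^2\},$$

averaged over weights and data. The clipping prevents rare ill-conditioned samples from dominating the mean.

**Activations.** Put $(\varphi_0,\varphi_1,\varphi_2)=(1,\varphi,\varphi')$. Consider the $3m$ functions $(h-\beta)^r\varphi_b(h)$ with $0\le r<m$ and $b\in\{0,1,2\}$. Let $\gamma_m(\beta)$ be the smallest eigenvalue of their Gram matrix in $L^2[\beta-1,\beta+1]$. We call $\varphi$ *admissible* if:

1. $\varphi$ is smooth and each derivative of order at least one is bounded;
2. for every $m$, $\gamma_m(\beta)>0$ for all $\beta$, and $\log_+(1/\gamma_m(\beta))=o(\beta^2)$ as $|\beta|\to\infty$.

Tanh, sigmoid, softplus and SiLU are admissible at any fixed input and output scale (Lemma 9).

**Asymptotics.** We fix $L\ge3$, $k\ge2$, an admissible $\varphi$, and constants $C_0\ge1$ and $\delta>0$. We let $D\to\infty$ with

$$D\le N\le D^{C_0},\qquad 1\le P\le D^{C_0}.$$

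An event holds with overwhelming probability (w.o.p.) if, for every $A$, it fails with probability at most $D^{-A}$ for large $D$. We write $X\prec Y$ if, for every $\epsilon>0$, $X\le D^\epsilon Y$ w.o.p. For deterministic quantities this means $X\le D^{o(1)}Y$. We write $X\approx Y$ if $X\prec Y\prec X$. All estimates are uniform in $N$, $P$ and $y$.

## 3 Main Results

### 3.1 Finite width turns the learning curve into a staircase

Put $n=\lfloor k/2\rfloor$ and

$$\mathcal S(P,N)=\frac{D^{2k}}{P^2}+\sum_{j=0}^{n-1}\min\Big\{\frac{D^{k-j}}N,\ \frac{ND^{k+j}}{P^2}\Big\}+\frac{D^{k-n}}N. \tag{1}$$

**Theorem 1.** *In the setting of Section 2, suppose that $P\le N^2D^{-\delta}$ or $P\ge N^2D^{\delta}$. Then*

$$\bar E_g(P,N)\approx\min\{1,\mathcal S(P,N)\}.$$

For $N\ge D^{k+\delta}$ the curve is as follows, with $j=1,\dots,n$ and the window around $N^2$ excluded.

| Sample size | Error | Behavior |
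|---|---|---|
| $D^k\le P\le\sqrt{ND^k}$ | $D^{2k}/P^2$ | infinite-width rate |
| $\sqrt{ND^k}\le P\le N$ | $D^k/N$ | plateau $0$ |
| $ND^{j-1}\le P\le ND^{j-1/2}$ | $ND^{k+j-1}/P^2$ | descent |
| $ND^{j-1/2}\le P\le ND^j$ | $D^{k-j}/N$ | plateau $j$ |
| $P\ge ND^n$ | $D^{k-n}/N$ | plateau $n$ continues |

A quartic target, for example, has plateaus at $D^4/N$, $D^3/N$ and $D^2/N$. The onset exponent $1/2$ and the irreducible error proportional to $1/N$ agree with the predictions of Atanasov et al. (2023). However, the plateau at the onset exceeds the irreducible error by a factor $D^n$.

### 3.2 Variance over initializations matches the height of each plateau

**Theorem 2.** *Under the assumptions of Theorem 1, let $0\le j\le n$ and suppose that $\mathcal S(P,N)\prec D^{k-j}/N\le D^{-\delta}$. If $j<n$, suppose also that $P\le ND^{j-\delta}$. Let $f^*$ and $f^{*\prime}$ be trained on the same data from independent initializations. Then*

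$$\mathbb E\min\{1,\|f^*-f^{*\prime}\|^2\}\approx D^{k-j}/N .$$

### 3.3 Ensembling lowers the last plateau

With infinite data, the predictor is the projection of $y$ onto the range of $\mathcal J$. Let $e_N$ be its expected error.

**Corollary 3.** *In the setting of Section 2 with infinite data, $e_N\approx\min\{1,D^{k-n}/N\}$. Averaging the predictors of $M$ independent networks gives expected error $e_N^2+e_N(1-e_N)/M$. Averaging their kernels gives expected error at most $e_N/(e_N+M(1-e_N))$.*

*Consider a budget $MN^2\le p$, where $D^{2(k-n)}\le p\le D^{2C_0}$, and put $\varrho=D^{2(k-n)}/p$. The best single network has error $\approx\varrho^{1/2}$. The best predictor ensemble has error $\approx\varrho^{2/3}$.*

An advantage of splitting a parameter budget was observed empirically by Lobacheva et al. (2020). Optimally regularized random feature models have no such advantage (Ruben et al., 2024). The difference here is that width has a quadratic cost in parameters.

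## 4 Forward and Backward Noise in the Tangent Space

### 4.1 The Fisher information dominates a Kronecker sum

We absorb the readout weights into the preceding layer by setting

$$\hat V^{L-1}=\operatorname{diag}(a)V^{L-1},\qquad \hat g^{L-1}=N^{-1/2}\varphi'(h^{L-1}).$$

In all other layers $\hat V^\ell=V^\ell$ and $\hat g^\ell=g^\ell$. Thus $\hat V^{\ell\top}\hat g^\ell=V^{\ell\top}g^\ell$. Define

$$\mathcal Q(V)=\sum_{\ell=1}^L\|\hat V^\ell\phi^{\ell-1}\|^2+\sum_{\ell=2}^L\Big(\|V^{\ell\top}g^\ell\|^2+\frac1N|\hat V^\ell|^2\Big).$$

**Theorem 4.** *For every deterministic $w\in L^2$, simultaneously for all $V$,*

$$\mathcal Q(V)\prec N\,\|F_V-w\|^2. \tag{2}$$

*The probability bound is uniform in $w$. Moreover, $\lambda_{\min}(\mathbb E_x\phi^{L-2}\phi^{L-2\top})\succ1/N$.*

Each neuron contributes a high-degree component that the other neurons cannot cancel. Inequality (2) bounds the total of these components from below, even when $V$ is chosen after seeing the weights.

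### 4.2 Explaining the staircase

For $\lambda>0$ let

$$R(\lambda)=\lambda^2\|(K+\lambda)^{-1}y\|^2,\qquad \bar R(\lambda)=\mathbb ER(\lambda).$$

The limit $R(0)$ is the squared distance from $y$ to the range of $\mathcal J$.

**Theorem 5.** *For $\lambda=0$ and for $D^{-C_0}\le\lambda\le1$, we have $\bar R(\lambda)\approx\min\{1,\mathcal S(1/\lambda,N)\}$.*

**Proposition 6.** *If $P\le N^2D^{-\delta}$, then $\bar E_g\approx\bar R(1/P)$. If $P\ge N^2D^\delta$, then $\bar E_g\approx\bar R(0)$.*

*Proof of Theorem 1.* Combine the two statements. When $P\ge N^2$, either $N<D^{k-n}$ and both minima equal one, or $N\ge D^{k-n}$ and the last term of (1) is the largest. ∎

The following picture motivates the proof. A middle layer can build $y$ as a degree-$j$ function of its forward features times a degree-$(k-j)$ function of its backward features, or the reverse. For $j\le n$, this representation has error $D^{k-j}/N$, spread over about $ND^j$ directions. The minimum-norm solution uses it until there are enough samples to resolve those directions. It then shifts to more balanced splits, ending at $j=n$.

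## 5 Conclusion

For smooth lazy deep networks in high dimension, we obtained matching upper and lower bounds on the learning curve of a pure polynomial target, away from the interpolation threshold. At large width, the $\sqrt N$ onset is followed by a sequence of plateaus, indexed by the ways to split the target's degree between the forward and backward passes. The behavior near $P=N^2$, the extension to the ReLU, and the effect of feature learning on the steps are not addressed here.

## A Preliminaries

Constants $c,C>0$ may depend on the fixed parameters. We use the following standard facts.

- **Concentration.** A $C/\sqrt D$-Lipschitz function of $x$ is sub-Gaussian about its mean, with variance proxy $C'/D$.
- **Hypercontractivity** (Beckner, 1992). A polynomial $q$ of degree at most $r$ satisfies $\|q\|_{L^p}\le C_{r,p}\|q\|$. Hence $|y(x)|\prec1$ for random $x$. Also, the projections $\Pi_{<j}$ and $\Pi_{\ge j}$ onto harmonics of the indicated degrees are bounded on $L^4$, uniformly in $D$.
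- **Gaussian Poincaré inequality** (Pisier, 1986). A smooth function $X$ of a standard Gaussian vector satisfies $\mathbb E|X-\mathbb EX|^p\le C_p\mathbb E|\nabla X|^p$.
- **Matrix Chernoff** (Tropp, 2012). Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$. Let $m_-,m_+$ be the extreme eigenvalues of $\mathbb EX$. Then $\mathbb P(\lambda_{\min}(X)\le m_-/2)\le de^{-m_-/(8b)}$, and $\mathbb P(\lambda_{\max}(X)\ge t)\le d2^{-t/b}$ for $t\ge6m_+$.
- **Entrywise products.** The product $\circ$ preserves positive semidefiniteness, and $\|X\circ Y\|_{\rm op}\le\|X\|_{\rm op}\|Y\|_{\rm op}$.
- **Schur's lemma.** Let $\mathcal T$ be a random linear map from $\mathcal H_k$ to a Hilbert space. If $\mathbb E\|\mathcal Ty\|^2$ is finite and rotation invariant, then for every unit $y$,

$$\mathbb E\|\mathcal Ty\|^2=\frac{\mathbb E\|\mathcal T\|_{\rm HS}^2}{\dim\mathcal H_k}\le CD^{-k}\,\mathbb E\|\mathcal T\|^2_{\rm HS}. \tag{3}$$

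Put $\hat W^L=\mathbf 1^\top$, $\hat W^{L-1}=\operatorname{diag}(a)W^{L-1}$, and $\hat W^\ell=W^\ell$ otherwise. The backward pass is

$$\hat g^L=1,\qquad b^\ell=\hat W^{\ell+1\top}\hat g^{\ell+1},\qquad \hat g^\ell=N^{-1/2}\varphi'(h^\ell)\circ b^\ell. \tag{4}$$

For $S\subseteq\{1,\dots,D\}$, write $x_S=\prod_{i\in S}x_i$ and $\partial_S=\prod_{i\in S}\partial_{x_i}$. The $x_S$ are orthogonal harmonics, and $c\le\|x_S\|\le1$ when $|S|\le k$.

**Lemma 7.** *(a) W.o.p., on the ball $|x|\le\sqrt D$, the vectors $\phi^\ell,g^\ell,\hat g^\ell$ have norm at most $C$, and $\phi^\ell$ is $C/\sqrt D$-Lipschitz. The suprema of these norms have bounded moments.*

*(b) For each $x$ in the ball, $|h^\ell|_\infty+|b^\ell|_\infty\prec1$. For $|S|\le k$, $|\partial_S\phi^\ell|+|\partial_S\hat g^\ell|\prec D^{-|S|/2}$.*

*Proof.* Since $N\ge D$, each $\|W^\ell\|_{\rm op}/\sqrt N$ is at most $C$ w.o.p. and has bounded moments. This gives (a), and also $\|\hat W^\ell\|_{\rm op}\prec\sqrt N$.

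We have $b^{L-1}=\mathbf 1$. For $\ell\le L-2$, the vector $b^\ell$ is the image of $a$ under an independent matrix whose norm is at most $C$ w.o.p. So $|b^\ell|_\infty\prec1$.

Given the lower layers, $\partial_Sh_i^\ell$ is centered Gaussian with variance $|\partial_S\phi^{\ell-1}|^2$. By induction and the chain rule, all entries of $\partial_Sh^\ell$, $\partial_S\varphi(h^\ell)$ and $\partial_S\varphi'(h^\ell)$ are $\prec D^{-|S|/2}$. Leibniz's rule in (4) gives the bound for $\hat g^\ell$. ∎

These quantities have polynomially bounded moments, so the bounds also hold in every moment.

**Lemma 8.** *Let $\Gamma$ be any $G^\ell$ or $\Phi^\ell$, let $\bar\Gamma=\mathbb E\Gamma$, and let $t=x\cdot x'/D$.*

*(a) For every $p\ge 2$, uniformly in $x,x'$, we have $\mathbb E|\Gamma-\bar\Gamma|^p\prec N^{-p/2}$.*

*(b) $\bar\Gamma=\sum_rc_rt^r$, with $c_r\ge0$ and $\sum_rc_r\le C$.*

*(c) For $G^{L-1}$ and for $\Phi^\ell$ with $\ell\ge1$, and for $r\le k$, we have $c_r\ge c$. The eigenvalue of $\bar\Gamma$ on $\mathcal H_r$ is at least $cD^{-r}$.*

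*Proof.* (a) Differentiate in any unit direction of weight space. The forward recursion gives $|\dot h^\ell|\prec1$ and $|\dot\phi^\ell|\prec N^{-1/2}$. The backward recursion, with $|a|_\infty+|b^\ell|_\infty\prec1$, gives $|\dot g^\ell|\prec N^{-1/2}$. These bounds hold simultaneously for all directions. Apply the Poincaré inequality.

(b) This is immediate for $\Phi^0=1+t$ and $G^L=1$. Otherwise, condition on the biases and on $W^2,\dots,W^L$. The features at $x$ and $x'$ are then the same function of two standard Gaussian vectors with correlation $t$. Their Hermite expansion gives the series, and $\sum_rc_r=\mathbb E\Gamma(x,x)\le C$. The $c_r$ depend on $N$ but not on $D$.

(c) By the law of large numbers, applied layer by layer, these mean kernels converge pointwise as $N\to\infty$. By (b) and Vitali's theorem, their coefficients converge too.

Each limit is obtained from the preceding forward kernel by composition with the Hermite covariance series of $\varphi$ or $\varphi'$. Neither function is a polynomial, so that series has infinitely many positive coefficients and no negative ones. Starting from $1+t$, every coefficient of each composition is therefore positive.

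Finally, every power of $t$ is positive semidefinite, and $t^r$ has eigenvalue $r!/\prod_{i<r}(D+2i)$ on $\mathcal H_r$. ∎

**Lemma 9.** *Tanh, sigmoid, softplus and SiLU are admissible, as are their rescalings $c_1\varphi(c_2h)$ with $c_1c_2\ne0$.*

*Proof.* The derivative bounds are clear, and the argument below is unchanged by rescaling. Suppose $p_0+p_1\varphi+p_2\varphi'=0$ with polynomials $p_b$. Tanh, sigmoid and SiLU have infinitely many simple complex poles, which forces $p_2=0$ and then $p_1=0$. For softplus, continuation around $i\pi$ forces $p_1=0$, and the poles of $\varphi'$ force $p_2=0$. The $3m$ analytic functions are thus linearly independent, so $\gamma_m>0$ and their Wronskian is not identically zero.

The Wronskian does not depend on the center $\beta$. On each tail it is a polynomial in $h$ with coefficients analytic in $e^{-|h|}$. Its modulus at $h=\beta$ is therefore at least $e^{-C|\beta|}$ for large $|\beta|$.

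The functions and their derivatives are $O(1+|\beta|)$ on $[\beta-1,\beta+1]$. So every unit linear combination $q$ has $\|q\|_{C^{3m-1}}\ge e^{-C'|\beta|}$ there. The interpolation inequality $\|q\|_{C^{3m-1}}\le C\|q\|_{L^2}^\theta\|q\|_{C^{3m}}^{1-\theta}$, with $\theta=\theta(m)>0$, gives $\gamma_m(\beta)\ge e^{-C''|\beta|}$. ∎

## B Proof of the Kronecker-Sum Bound

### B.1 Test functions that isolate one neuron

Fix a hidden layer $\ell$ and write $\phi=\phi^{\ell-1}$. Choose a unit vector $e$ whose span contains $\mathbb E_x\phi$. Put $\phi^\perp=\phi-(e\cdot\phi)e$ and $s(x)=|\phi^\perp(x)|$. If $W_i$ is row $i$ of $W^\ell$, then

$$h_i^\ell(x)=\beta_i(x)+s(x)z_i(x),\qquad \beta_i(x)=(W_i\cdot e)(e\cdot\phi(x)).$$

Given $W_i\cdot e$ and all weights outside this row, $z_i$ is a centered Gaussian process with unit variance and correlation

$$\rho(x,x')=\frac{\phi^\perp(x)\cdot\phi^\perp(x')}{s(x)s(x')}.$$

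For $\ell=1$ we have $s=1$. For $\ell\ge2$, Lemma 8 gives, w.o.p.,

$$\mathbb E_x|\phi-\mathbb E_x\phi|^2=\mathbb E_x\Phi^{\ell-1}(x,x)-\mathbb E_{x,x'}\Phi^{\ell-1}(x,x')\ge c.$$

The direction $e$ contributes only $O(1/D)$, by concentration. Since $s$ is $C/\sqrt D$-Lipschitz, the set $\mathcal G=\{x:c'\le s(x)\le C\}$ has complement of measure at most $e^{-c''D}$.

For each $x'$, the function $x\mapsto\phi^\perp(x)\cdot\phi^\perp(x')$ is centered and $C/\sqrt D$-Lipschitz. Hence

$$\iint_{\mathcal G\times\mathcal G}\rho^{2m}\le C_mD^{-m}\qquad\text{for every }m. \tag{5}$$

**Lemma 10.** *Fix $A,B',C_1$. There are functions $\chi_{i,1},\chi_{i,2}$, determined by $W_i$ and the lower layers, with the following property. For each $i$, take a list of at most $D^{C_1}$ functions $\omega\in L^2$, which may depend on all weights except $W_i$. With probability at least $1-D^{-A}$, all $\|\chi_{i,b}\|_\infty$ are at most $D^{o(1)}$, and*

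$$\big|\langle\chi_{i,b}\,\varphi_{b'}(h_i^\ell),\omega\rangle-\mathbf 1_{b=b'}\mathbb E_x\omega\big|\le D^{-B'}\|\omega\| \tag{6}$$

*for all $i$, all listed $\omega$, all $b\in\{1,2\}$ and all $b'\in\{0,1,2\}$.*

*Proof.* Let $m$ be a large constant. For $H\sim\mathcal N(\beta,s^2)$ with $c'\le s\le C$, we solve

$$\mathbb E[\chi_b(H)\varphi_{b'}(H)(H-\beta)^r]=\mathbf 1_{b=b'}\mathbb E(H-\beta)^r,\qquad 0\le r<m,\quad b'\in\{0,1,2\}.$$

To do so, let $\chi_b$ vanish outside $[\beta-1,\beta+1]$. Inside, take a combination of the $3m$ functions defining $\gamma_m$, divided by the density of $H$. Inverting their Gram matrix gives a solution with $\|\chi_b\|_\infty\le C_m(1+|\beta|)/\gamma_m(\beta)$.

On $\mathcal G$, let $\chi_{i,b}(x)$ be this function for the parameters $(\beta_i(x),s(x))$, evaluated at $h_i^\ell(x)$. Set it to zero elsewhere. With probability $1-D^{-A-1}$, all $|\beta_i(x)|$ are at most $C_A\sqrt{\log D}$. Admissibility then bounds the test functions by $D^{o(1)}$.

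At each $x$, the function $q=\chi_{i,b}\varphi_{b'}(h_i^\ell)-\mathbf 1_{b=b'}\mathbf 1_{\mathcal G}$ has no Hermite components of degree below $m$ in $z_i(x)$. Its conditional second moment is at most $D$. Mehler's formula, Cauchy–Schwarz and (5) give

$$\mathbb E_{z_i}\langle q,\omega\rangle^2\le D\iint_{\mathcal G\times\mathcal G}|\rho(x,x')|^m|\omega(x)\omega(x')|\le C_mD^{1-m/2}\|\omega\|^2.$$

For $m$ large enough, Markov's inequality and a union bound give (6). The contribution of $\mathcal G^c$ is exponentially small. ∎

**Uniformity in $V$.** Fix $A$ and a large $B$. With $|\hat V|^2=\sum_\ell|\hat V^\ell|^2$, put

$$\eta=D^{-B}(|\hat V|^2+\|w\|^2),\qquad \mathcal E=\|F_V-w\|^2+\eta .$$

Below, (6) is applied to expressions that are quadratic in $(\hat V,w)$ and polynomial of degree at most two in $W_i$. We expand in the entries of $\hat V$ and $W_i$, and put the coefficient functions in the list for neuron $i$.

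These coefficients do not depend on $W_i$ or $V$. After normalizing $w$, their number and norms are bounded by fixed powers of $D$ that do not depend on $m$. So for $B'$ large, the total error in each calculation is at most $\eta$, simultaneously for all $V$. We write $\doteq$ for equality up to such errors. Since $A$ is arbitrary, the resulting estimates hold w.o.p.

### B.2 Forward bounds

Define $u^1=\hat V^1\phi^0$ and

$$u^{\ell+1}=\hat V^{\ell+1}\phi^\ell+N^{-1/2}\hat W^{\ell+1}\big(\varphi'(h^\ell)\circ u^\ell\big). \tag{7}$$

Then $u^L=F_V$. The function $u_i^\ell$ is affine in row $i$ of $W^\ell$ and does not depend on its other rows.

Let $(c_i)$ and $(d_i)$ be corresponding rows of $\hat V^{\ell+1}$ and $\hat W^{\ell+1}$. Put

$$H=\sum_i\big(c_i\varphi(h_i^\ell)+d_i\varphi'(h_i^\ell)u_i^\ell\big),\qquad \psi=\sum_i\big(c_i\chi_{i,1}+d_i\chi_{i,2}u_i^\ell\big),$$

and $Q=\sum_i(c_i^2+d_i^2\|u_i^\ell\|^2)$. Let $w'$ be $0$ or $\sqrt Nw$.

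By (6), $\langle\psi,H-w'\rangle\doteq Q$. The terms of $\|\psi\|^2$ involving two different neurons are $\doteq0$, so $\|\psi\|^2\prec Q+\eta$. Cauchy–Schwarz gives

$$Q\prec\|H-w'\|^2+\eta .$$

For $\ell=L-1$ we have $H=\sqrt NF_V$, and hence $|V^L|^2+\|u^{L-1}\|^2\prec N\mathcal E$.

For $\ell\le L-2$, the function $H$ is $\sqrt N$ times a coordinate of $u^{\ell+1}$. Take $w'=0$ and sum over rows. W.o.p. every column of $\hat W^{\ell+1}$ has squared norm at least $N/2$, so

$$\frac1N|\hat V^{\ell+1}|^2+\|u^\ell\|^2\prec\|u^{\ell+1}\|^2+\eta. \tag{8}$$

Downward induction and (7) now give

$$|V^L|^2+\sum_{\ell=1}^L\|\hat V^\ell\phi^{\ell-1}\|^2+\frac1N\sum_{\ell=2}^L|\hat V^\ell|^2\prec N\mathcal E. \tag{9}$$

Taking $w=0$, $\ell=L-2$ and only $\hat V^{L-1}$ nonzero in (8) proves the covariance bound in Theorem 4.

### B.3 Deleting a neuron

Fix $\ell\le L-2$. A superscript $(i)$ denotes the forward and backward passes recomputed with both $\varphi(h_i^\ell)$ and $\varphi'(h_i^\ell)$ replaced by zero. The resulting features do not depend on row $i$ of $W^\ell$. For a vector quantity $X$, let $\Delta X$ be the matrix whose $i$th column is $\Delta_iX=X-X^{(i)}$.

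**Lemma 11.** *For each $x$ and each layer $r$,*

$$\|\Delta\phi^r\|_{\rm op}+\|\Delta\hat g^r\|_{\rm op}\prec N^{-1/2}.$$

*The same holds if one neuron of layer $\ell$ has already been deleted.*

*Proof.* We first show that $\Delta\varphi(h^r)$ and $\Delta\varphi'(h^r)$ have norm $\prec1$. They vanish for $r<\ell$. For $r=\ell$ they are diagonal, with entries $\prec1$.

For $r>\ell$, the matrix $\Delta h^r=W^r\Delta\phi^{r-1}$ has norm $\prec1$ by induction. For $\sigma\in\{\varphi,\varphi'\}$, Taylor's formula gives

$$\Delta\sigma(h^r)=\operatorname{diag}(\sigma'(h^r))\Delta h^r+E,\qquad |E_{ii'}|\le C(\Delta h^r)_{ii'}^2.$$

Entrywise domination yields $\|E\|_{\rm op}\le C\|\Delta h^r\circ\Delta h^r\|_{\rm op}\prec1$. This proves the forward bound.

For the backward pass, (4) gives

$$\sqrt N\Delta\hat g^r=\operatorname{diag}(\varphi'(h^r))\Delta b^r+\operatorname{diag}(b^r)\Delta\varphi'(h^r)-\Delta\varphi'(h^r)\circ\Delta b^r,$$

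where $\Delta b^r=\hat W^{r+1\top}\Delta\hat g^{r+1}$. Use Lemma 7 and downward induction from $\Delta\hat g^L=0$. This proof, and that of Lemma 7, are unchanged if one neuron has already been deleted. ∎

By Fubini's theorem, w.o.p. these bounds hold outside a set of inputs whose measure is below any prescribed power of $1/D$. On that set all features are polynomially bounded. We may therefore integrate the bounds in $x$ at an additional cost $\eta$.

### B.4 Backward bounds

We prove $\|V^{r\top}g^r\|^2\prec N\mathcal E$ by downward induction on $r\ge2$. The case $r=L$ is in (9). Fix $\ell\le L-2$ and assume the claim for $r\ge\ell+2$. Put

$$v_i=\big(\hat V^{\ell+1\top}\hat g^{\ell+1,(i)}\big)_i,\qquad Q=\sum_i\|v_i\|^2,\qquad\psi=\sum_i\chi_{i,1}v_i .$$

Let $F_V^{(i)}=\sum_r\hat g^{r,(i)\top}\hat V^r\phi^{r-1,(i)}$. Expanding the bilinear terms gives the exact identity

$$F_V=F_V^{(i)}+N^{-1/2}\varphi(h_i^\ell)v_i+\tau_i,$$

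where

$$\tau_i=\sum_r(\Delta_i\hat g^r)^\top\hat V^r\phi^{r-1}+\sum_{r\ge\ell+2}(\hat g^r-\Delta_i\hat g^r)^\top\hat V^r\Delta_i\phi^{r-1}.$$

By Lemma 11, at each $x$,

$$\sum_i\tau_i^2\prec\frac1N\sum_r|\hat V^r\phi^{r-1}|^2+\frac1N\sum_{r\ge\ell+2}\Big(|V^{r\top}g^r|^2+\frac1N|\hat V^r|^2\Big).$$

For the last term, we bounded the diagonal of $(\Delta\hat g^r)^\top\hat V^r\Delta\phi^{r-1}$ by its Frobenius norm. By (9) and the induction hypothesis, $\sum_i\|\tau_i\|^2\prec\mathcal E$.

Neither $v_i$ nor $F_V^{(i)}$ depends on row $i$. So (6) gives

$$\langle\psi,F_V-w\rangle\doteq N^{-1/2}Q+\sum_i\langle\chi_{i,1}v_i,\tau_i\rangle,$$

and therefore

$$Q\prec\sqrt{N\mathcal E}\,\big(\|\psi\|+\sqrt Q\big)+N\mathcal E. \tag{10}$$

It remains to bound $\|\psi\|$. For $i\ne i'$, let $v_i^{(i')}$ be $v_i$ with neuron $i'$ deleted as well. The difference

$$v_iv_{i'}-\big(v_i-v_i^{(i')}\big)\big(v_{i'}-v_{i'}^{(i)}\big)$$

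is a sum of three terms, each independent of row $i$ or of row $i'$. By (6) with $b'=0$, each is $\doteq0$ when integrated against $\chi_{i,1}\chi_{i',1}$. Hence

$$\|\psi\|^2\prec Q+\sum_{i\ne i'}\|v_i-v_i^{(i')}\|^2+\eta\prec Q+\frac1N|\hat V^{\ell+1}|^2+\eta\prec Q+N\mathcal E.$$

The middle step applies Lemma 11 to the network with neuron $i$ deleted.

Substituting into (10) gives $Q\prec N\mathcal E$. A last use of Lemma 11 yields

$$\|V^{\ell+1\top}g^{\ell+1}\|^2\prec Q+\frac1N|\hat V^{\ell+1}|^2+\eta\prec N\mathcal E,$$

which completes the induction. Together with (9), this proves $\mathcal Q(V)\prec N\mathcal E$.

Finally, $\|V^1\phi^0\|^2\ge|V^1|^2/D$ and $N\ge D$, so

$$|\hat V|^2\le N\mathcal Q(V). \tag{11}$$

Also $\|w\|^2\le2\|F_V-w\|^2+C|\hat V|^2$. For $B$ large, the term $\eta$ can therefore be absorbed. This proves Theorem 4. ∎

## C The Spectrum of the Finite-Width Kernel

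We prove Theorem 5. By (3), $\bar R$ does not depend on the unit target in $\mathcal H_k$. We take $y=x_{[k]}/\|x_{[k]}\|$, where $[k]=\{1,\dots,k\}$.

The function $R$ is nondecreasing and at most one. For every $\psi\in L^2$, writing $y=(y-K\psi)+K\psi$ gives

$$\sqrt{R(\lambda)}\le\|y-K\psi\|+\lambda\|\psi\|. \tag{12}$$

All integrands below have polynomially bounded moments, and $\mathcal S\ge1/N$. The event on which Theorem 4 fails is therefore negligible in each expectation.

### C.1 Upper bound

We may assume $N\ge D^{k-n}$, since otherwise $\mathcal S\ge1$. Fix $0\le j\le n$. We remove the unbalanced parts of $\mathcal J^*y$ by defining

$$U^\ell=\mathbb E_x\big[y\,(\Pi_{\ge j}g^\ell)(\Pi_{\ge j}\phi^{\ell-1})^\top\big].$$

**The function $F_U$ is close to a multiple of $y$.** We have $F_U=\tilde Ky$, where $\tilde K=\sum_\ell G^\ell_{\ge j}\Phi^{\ell-1}_{\ge j}$ and the subscript denotes projection in the second argument.

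Let $\tilde K_0=\sum_\ell\bar G^\ell_{\ge j}\bar\Phi^{\ell-1}_{\ge j}$. This is a sum of positive semidefinite, rotation-invariant kernels, so $\tilde K_0y=\kappa y$ for some $\kappa\ge0$.

Split $[k]=S\sqcup T$ with $|S|=j$. Since $|T|=k-j\ge j$, Lemma 8(c) gives

$$\bar G^{L-1}_{\ge j}\succeq cD^{j-k}\,x_T\otimes x_T,\qquad\bar\Phi^{L-2}_{\ge j}\succeq cD^{-j}\,x_S\otimes x_S .$$

Taking the entrywise product shows that $\kappa\ge cD^{-k}$.

The projection $\Pi_{\ge j}$ removes every power $t^r$ with $r<j$. By Lemma 8(b), each $\bar\Gamma_{\ge j}$ thus has $L^4$ norm at most $C\|t^j\|_{L^4}\le CD^{-j/2}$. By Lemma 8(a), each $(\Gamma-\bar\Gamma)_{\ge j}$ has $L^4$ norm $\prec N^{-1/2}$, jointly over weights and inputs. Hence

$$\mathbb E\|\tilde K-\tilde K_0\|_{\rm HS}^2\prec\frac{D^{-j}}N+\frac1{N^2}.$$

Using (3) and $N\ge D^j$, we obtain

$$\mathbb E\|F_U/\kappa-y\|^2\prec D^{k-j}/N. \tag{13}$$

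**The perturbation $U$ has a small preimage under $\mathcal J^*$.** Put

$$\zeta^\ell=\Pi_{<j}(y\hat g^\ell),\qquad\xi^\ell=\Pi_{<j}\big(y\,\Pi_{\ge j}\phi^{\ell-1}\big).$$

Then $\xi^1=0$, because $\phi^0$ has degree one and $j<k$. For every $V$,

$$\langle V,\mathcal J^*y-U\rangle=\sum_{\ell\ge1}\langle\zeta^\ell,\hat V^\ell\phi^{\ell-1}\rangle+\sum_{\ell\ge2}\langle\xi^\ell,V^{\ell\top}g^\ell\rangle.$$

Let $Z^2=\sum_\ell(\|\zeta^\ell\|^2+\|\xi^\ell\|^2)$. By Theorem 4 with $w=0$, the modulus of this expression is $\prec Z\sqrt N\|F_V\|$. The Riesz representation theorem gives $\psi_1$ with

$$\mathcal J^*\psi_1=\mathcal J^*y-U,\qquad\|\psi_1\|^2\prec NZ^2.$$

If $j=0$, then $Z=0$. Otherwise, let $(Y_b)$ be an orthonormal basis of the harmonics of degree below $j$. The sum $\sum_bY_b^2$ is a constant at most $CD^{j-1}$. For any $v$, Bessel's inequality bounds the squared Hilbert–Schmidt norm of $y\mapsto\Pi_{<j}(yv)$ by $\sum_b\|Y_bv\|^2\le CD^{j-1}\|v\|^2$. Thus (3) gives $\mathbb EZ^2\le CD^{j-1-k}$.

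Now take $\psi=(y-\psi_1)/\kappa$, so that $K\psi=F_U/\kappa$. By (12) and (13),

$$\bar R(\lambda)\prec\frac{D^{k-j}}N+\lambda^2D^{2k}+\mathbf 1_{j\ge1}\lambda^2ND^{k+j-1}.$$

Choose the smallest $j\le n$ with $1/\lambda\le ND^j$, or $j=n$ if there is none. Each nonzero term on the right is then a term of $\mathcal S(1/\lambda,N)$. This proves the upper bound.

### C.2 Lower bound from the infinite-width term

By (3), $\mathbb E\langle y,Ky\rangle\le CD^{-k}\,\mathbb E\operatorname{Tr}K\le CD^{-k}$. Apply Jensen's inequality to the mean spectral measure of $y$ under $K$. This gives

$$\bar R(\lambda)\ge c\min\{1,\lambda^2D^{2k}\},\qquad \mathbb E\langle y,(K+\lambda)^{-1}y\rangle\ge cD^k\quad(0<\lambda\le D^{-k}). \tag{14}$$

### C.3 Lower bound from the last plateau

For $S\subseteq[k]$, let $v_{(S)}$ be the part of $v$ that is odd in each coordinate of $S$ and even in each coordinate of $S^c=[k]\setminus S$. This is an orthogonal projection. By the fundamental theorem of calculus, $v_{(S)}(x)$ is $x_S$ times an average of $\partial_Sv$ over points of the ball. Lemma 7 therefore gives

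$$\mathbb E\|y\,v_{(S)}\|^2\prec D^{-|S|}\qquad\text{for }v=\phi^\ell\text{ and }v=\hat g^\ell.$$

Since $y$ is odd in each of the $k$ coordinates,

$$\langle y,F_V\rangle=\sum_\ell\sum_{S\subseteq[k]}\big\langle y,\ \hat g^{\ell\top}_{(S^c)}\hat V^\ell\phi^{\ell-1}_{(S)}\big\rangle.$$

If $|S|\le n$, bound the summand by $\|y\hat g^\ell_{(S^c)}\|\,\|\hat V^\ell\phi^{\ell-1}\|$. Otherwise $|S|\ge n+1\ge\max\{2,k-n\}$. The summand then vanishes for $\ell=1$, and for $\ell\ge2$ it is at most $\|y\phi^{\ell-1}_{(S)}\|\,\|V^{\ell\top}g^\ell\|$.

So there is a random variable $Y$ such that

$$\langle y,F_V\rangle^2\le Y\mathcal Q(V)\ \text{ for all }V,\qquad\mathbb EY\prec D^{n-k}. \tag{15}$$

Let $F_V$ be the projection of $y$ onto the range of $\mathcal J$. Theorem 4 with $w=y$ gives $1-R(0)\prec\sqrt{YNR(0)}$. Taking expectations and using Cauchy–Schwarz,

$$\bar R(\lambda)\ge\bar R(0)\succ\min\{1,D^{k-n}/N\}. \tag{16}$$

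### C.4 Lower bound from the intermediate steps

By (14) and (16), we may assume $0<\lambda\le D^{-k}$ and $N\ge D^{k-n}$. Fix $j<n$ and split $[k]=S\sqcup T$ with $|S|=j$.

Let $\kappa_G\ge cD^{j-k}$ be the eigenvalue of $\bar G^{L-1}$ on $\mathcal H_{k-j}$. Let $\kappa_\Phi\ge cD^{-j}$ be that of $\bar\Phi^{L-2}$ on $\mathcal H_j$. Define a new perturbation $U$ whose only nonzero layer is

$$U^{L-1}=\frac{\mathbb E_x[x_Tg^{L-1}]\ \mathbb E_x[x_S\phi^{L-2}]^\top}{\kappa_G\kappa_\Phi}.$$

Then $F_U=(x_T+\varepsilon_T)(x_S+\varepsilon'_S)$, where

$$\varepsilon_T=(G^{L-1}-\bar G^{L-1})x_T/\kappa_G,\qquad\varepsilon_S'=(\Phi^{L-2}-\bar\Phi^{L-2})x_S/\kappa_\Phi.$$

By symmetry, the expected squared norm of each product is the same for all disjoint pairs $(S,T)$ of these sizes in $\{1,\dots,D\}$. There are at least $cD^k$ such pairs. At each $x$, we have $\sum_Sx_S^2\le D^j$ and $\sum_Tx_T^2\le D^{k-j}$. Bessel's inequality gives

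$$\sum_T\varepsilon_T(x)^2\le\kappa_G^{-2}\|(G^{L-1}-\bar G^{L-1})(x,\cdot)\|^2,$$

and likewise for $\varepsilon_S'$. Averaging over pairs and using Lemma 8(a),

$$\mathbb E\|F_U-x_{[k]}\|^2\prec\frac{D^{k-j}}N+\frac{D^j}N+\frac{D^k}{N^2}\prec\frac{D^{k-j}}N. \tag{17}$$

The features $\hat g^{L-1}$ and $g^{L-1}$ have the same mean kernel, so $\mathbb E\big|\mathbb E_x[x_T\hat g^{L-1}]\big|^2\le\kappa_G$. Also $|\hat V^{L-1}\mathbb E_x[x_S\phi^{L-2}]|^2\le\mathcal Q(V)$. Hence there is a random variable $X$ such that

$$\langle V,U\rangle^2\le X\mathcal Q(V)\ \text{ for all }V,\qquad\mathbb EX\le\kappa_G^{-1}\kappa_\Phi^{-2}\le CD^{k+j}. \tag{18}$$

Take $\psi=(K+\lambda)^{-1}y$ and $V=\mathcal J^*\psi$. Then $\|F_V-y\|^2=\lambda^2\|\psi\|^2=R(\lambda)$, and

$$\langle\psi,x_{[k]}\rangle=\langle V,U\rangle-\langle\psi,F_U-x_{[k]}\rangle.$$

Take expectations. Use (14) on the left, and (17), (18) and Theorem 4 on the right. This gives

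$$D^k\prec\sqrt{\bar R(\lambda)}\,\Big(\sqrt{ND^{k+j}}+\lambda^{-1}\sqrt{D^{k-j}/N}\Big).$$

Thus $\bar R(\lambda)\succ\min\{D^{k-j}/N,\ \lambda^2ND^{k+j}\}$. Together with (14) and (16), this covers every term of (1) and proves Theorem 5. ∎

## D From the Spectrum to Finite Training Sets

Let $\mathbf Z$ be the matrix whose rows are the weight gradients $\nabla f(x^\mu)$, and let $\mathbf K=\mathbf Z\mathbf Z^\top$. Bold lowercase letters denote vectors indexed by the sample.

### D.1 The Gram matrix is bounded below

**Lemma 12.** *If $P\le 2N^2D^{-\delta}$, then $\lambda_{\min}(\mathbf K)\succ1$.*

*Proof.* Put $\phi=\phi^{L-2}$ and $\Sigma=\mathbb E_x\phi\phi^\top$. W.o.p. $\operatorname{Tr}\Sigma\le C$. Let $\Pi$ be the spectral projection of $\Sigma$ onto eigenvalues at most $2C/N$. Its rank is at least $N/2$, so Theorem 4 gives $\mathbb E_x|\Pi\phi|^2\succ1$.

Let $\mathbf M_{\mu\nu}=\phi(x^\mu)^\top\Pi\phi(x^\nu)$. The function $|\Pi\phi|$ is $C/\sqrt D$-Lipschitz. Concentration and matrix Chernoff therefore give

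$$\min_\mu\mathbf M_{\mu\mu}\succ1,\qquad\|\mathbf M\|_{\rm op}\prec1+P/N.$$

Let $\mathbf d_i$ be the vector of sample values of $\varphi'(h_i^{L-1})$. Then

$$\mathbf K\succeq\frac1N\sum_{i:\,|a_i|\ge1}(\mathbf d_i\mathbf d_i^\top)\circ\mathbf M. \tag{19}$$

W.o.p. there are at least $N/4$ summands. They are independent given $a$, the data and the lower layers.

We claim that conditionally $\mathbb E\,\mathbf d_i\mathbf d_i^\top\succeq cI$. Use the decomposition of Section B.1 in layer $L-1$. By (5), w.o.p. all sample points lie in $\mathcal G$ and $|\rho(x^\mu,x^\nu)|\le D^{-1/4}$ for $\mu\ne\nu$. Choose a constant $m$ with $PD^{-m/4}\le1/2$. Every entrywise power $\boldsymbol\rho^{\circ r}$ with $r\ge m$ is then at least $I/2$.

Condition further on $W_i\cdot e$, and suppose $|W_i\cdot e|\le1$, an event of constant probability. Let $\mathbf A_r$ be the diagonal matrix of the $r$th normalized Hermite coefficients of $z\mapsto\varphi'(\beta_i(x^\mu)+s(x^\mu)z)$. The conditional mean of $\mathbf d_i\mathbf d_i^\top$ is

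$$\sum_r\mathbf A_r\boldsymbol\rho^{\circ r}\mathbf A_r\succeq\frac12\sum_{r\ge m}\mathbf A_r^2\succeq cI.$$

The last step holds because $(\beta,s)$ ranges over a compact set with $s>0$, and $\varphi'$ is not a polynomial. This proves the claim.

The conditional mean of the right side of (19) is thus at least $c\operatorname{diag}(\mathbf M)$. Each summand, including the factor $1/N$, has norm $\prec N^{-1}+P/N^2\le D^{-1}+2D^{-\delta}$. Matrix Chernoff completes the proof. ∎

We also need a comparison of population and sample norms. Let $\mathcal F=\mathcal J^*\mathcal J$. Apply matrix Chernoff to $\mathbf Z^\top\mathbf Z+D^\epsilon I$, conjugated by $(P\mathcal F+D^\epsilon I)^{-1/2}$. The deterministic part can be split into small pieces, so all summands have norm at most $CD^{-\epsilon}$. Hence w.o.p.

$$P\|F_V\|^2\le2|\mathbf ZV|^2+D^\epsilon|V|^2\qquad\text{for all }V. \tag{20}$$

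In the range of Lemma 12, this implies

$$\|f^*\|^2\prec|\mathbf y|^2/P\qquad\text{simultaneously for all label vectors }\mathbf y. \tag{21}$$

In particular, $\|f^*-y\|^2\prec1$.

### D.2 Proof of Proposition 6

Since $\bar R\succ1/N$ and the error is clipped, we may discard the complements of events that hold w.o.p.

**Upper bound for $P\le N^2D^{-\delta}$.** Fix the weights and put

$$\lambda=1/P,\qquad r=\lambda(K+\lambda)^{-1}y,\qquad V_\lambda=P\mathcal J^*r.$$

Then $y=F_{V_\lambda}+r$ and $\|r\|^2=R(\lambda)$. Let $\Pi_0$ be the projection onto $\ker\mathbf Z$. The difference $V=V^*-V_\lambda$ satisfies

$$V=\mathbf Z^\top\mathbf K^{-1}\mathbf r-\Pi_0(V_\lambda-\mathbf Z^\top\mathbf r),\qquad\mathbf ZV=\mathbf r.$$

By Lemma 12 and (20),

$$P\|F_V\|^2\prec|\mathbf r|^2+|V_\lambda-\mathbf Z^\top\mathbf r|^2.$$

The vector $\mathbf Z^\top\mathbf r$ has mean $V_\lambda$ and is a sum of $P$ independent terms with second moment at most $CR(\lambda)$. The right side therefore has expectation at most $CPR(\lambda)$ over the data. Since $f^*-y=F_V-r$, we obtain $\bar E_g\prec\bar R(1/P)$.

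**Lower bound for $P\le N^2D^{-\delta}$.** Draw one additional input. Let $f_+=\sum_{\mu\le P+1}\alpha_\mu K(\cdot,x^\mu)$ interpolate all $P+1$ points. Let $\Omega$ be the event that:

- $\sup_xK(x,x)\le C$;
- the enlarged Gram matrix is at least $D^{-\epsilon}I$;
- all $P+1$ leave-one-out interpolants have test error at most $D^\epsilon$.

This event is symmetric in the inputs and holds w.o.p.

Put $d=y(x^{P+1})-f^*(x^{P+1})$. The function $f_+-f^*$ is the minimum-norm interpolant of the labels $(0,\dots,0,d)$. So on $\Omega$,

$$|\alpha_{P+1}|\le D^\epsilon|d|,\qquad\|f_+-f^*\|^2\le CD^\epsilon d^2.$$

The last input is independent of $f^*$, and hence

$$\mathbb E[d^2\mathbf 1_\Omega]\le\mathbb E\big[\|f^*-y\|^2\,\mathbf 1\{\|f^*-y\|^2\le D^\epsilon\}\big]\le D^\epsilon\bar E_g.$$

It follows that

$$\mathbb E\big[(\alpha_{P+1}^2+\|f_+-y\|^2)\mathbf 1_\Omega\big]\le CD^{3\epsilon}\bar E_g(P,N). \tag{22}$$

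At fixed weights, define

$$\psi(x)=(P+1)\,\mathbb E_{\rm data}[\alpha_{P+1}\mathbf 1_\Omega\mid x^{P+1}=x].$$

Exchangeability gives $K\psi=\mathbb E_{\rm data}[f_+\mathbf 1_\Omega]$. Insert this in (12), square, and average over the weights. Jensen's inequality and (22) yield

$$\bar R(1/P)\le CD^{3\epsilon}\bar E_g+C\,\mathbb P(\Omega^c).$$

Since $\epsilon$ is arbitrary, $\bar R(1/P)\prec\bar E_g$.

**The case $P\ge N^2D^\delta$.** By (11) and Theorem 4,

$$\sup_xF_V(x)^2\le C|\hat V|^2\prec N^2\|F_V\|^2.$$

Apply matrix Chernoff in an orthonormal basis of the range of $\mathcal J$. W.o.p. we get $P\|F_V\|^2\le2|\mathbf ZV|^2$ for all $V$. In particular, (21) holds here too.

Let $r$ be the component of $y$ orthogonal to this range. Least squares is an orthogonal projection on the sample, so

$$R(0)\le\|f^*-y\|^2\le R(0)+2|\mathbf r|^2/P.$$

The last term has mean $2R(0)$ over the data. Hence $\bar E_g\approx\bar R(0)$. ∎

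## E Variance over Initializations and Ensembles

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and the triangle inequality.

For the lower bound, first take $y=x_{[k]}/\|x_{[k]}\|$. Condition on the data and on the second initialization. Theorem 4 with $w=f^{*\prime}$ gives $\|f^*-f^{*\prime}\|^2\succ\mathcal Q(V^*)/N$. It suffices to show, for each small $\epsilon>0$, that $\mathcal Q(V^*)\ge D^{k-j-4\epsilon}$ with probability tending to one.

By Theorem 1, $\langle y,f^*\rangle\ge1/2$ with probability tending to one. For $j=n$, the claim follows from (15) and Markov's inequality.

For $j<n$, the hypotheses imply $2\le P\le N^2D^{-\delta}$. So w.o.p. $V^*=\mathbf Z^\top\boldsymbol\alpha$ with $\boldsymbol\alpha\cdot\mathbf y=|V^*|^2$. Take $U$ from Section C.4 and put $q=F_U-x_{[k]}$. Then

$$\langle V^*,U\rangle=\|x_{[k]}\|\,|V^*|^2+\boldsymbol\alpha\cdot\mathbf q.$$

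By Markov's inequality, each of the following holds with probability tending to one.

- $|V^*|^2\ge\langle y,f^*\rangle^2/\langle y,Ky\rangle\ge D^{k-\epsilon}$.
- $|\boldsymbol\alpha\cdot\mathbf q|\le D^\epsilon PD^{k-j}/N\le D^{k-\delta+\epsilon}$, by (17) and by (22) at sample size $P-1$.
- $X\le D^{k+j+\epsilon}$ in (18).

For $\epsilon<\delta/2$, these bounds and (18) give the claim.

For general $y$, let $\Omega$ be the event that (21) holds for both networks with factor $D^\epsilon$. It is rotation invariant and does not involve $y$. By (3), $\mathbb E[\|f^*-f^{*\prime}\|^2\mathbf 1_\Omega]$ is the same for all unit $y\in\mathcal H_k$. Since $|y(x)|\prec1$, this expectation is at most $D^{2\epsilon}$ times the clipped expectation, up to a negligible term. ∎

*Proof of Corollary 3.* Theorem 5 gives $e_N=\bar R(0)\approx\min\{1,D^{k-n}/N\}$.

The mean of the projection onto the range of $\mathcal J$ commutes with rotations. By Schur's lemma, the infinite-data predictor therefore has mean $(1-e_N)y$. Its expected squared norm is $1-e_N$, so its variance is $e_N(1-e_N)$. This gives the formula for predictor averaging.

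The range of the averaged kernel contains every multiple of the averaged predictor. The best deterministic multiple has expected error $e_N/(e_N+M(1-e_N))$.

For the budget statement, a single network does best, up to $D^{o(1)}$, at $N=\lfloor\sqrt p\rfloor$, where its error is $\approx\varrho^{1/2}$. An ensemble has error at least $\max\{e_N^2,e_N/M\}$. If $N<D^{k-n}$, this is $\approx1$. Otherwise, with $\vartheta=D^{k-n}/N$, it is $\succ\max\{\vartheta^2,\varrho/\vartheta\}\ge\varrho^{2/3}$. The choice $N=\lfloor(pD^{k-n})^{1/3}\rfloor$ and $M=\lfloor p/N^2\rfloor$ attains this rate. ∎
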